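# Exactly Unbiased Estimation of the Information Energy and of a Nonsymmetric Dependence Measure from Samples of Random Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Onicescu's information energy $\int f^2$ underlies a nonsymmetric measure of dependence. Its usual estimators are at best asymptotically unbiased, and no bounded number of independent observations allows zero bias. We remove the bias by making the sample size random. Our estimator uses $n(1+o(1))$ observations on average, and it is exactly unbiased and consistent for every square-integrable density on $\mathbb R^d$. It is also asymptotically efficient whenever the Sobolev smoothness exceeds $d/4$. For smoothness classes with geometrically decaying approximation errors, we give a necessary and sufficient condition for zero bias to be compatible with finite variance and a prescribed finite moment of the sample size. Necessity holds for all stopping rules. We also give a kNN estimator of the dependence measure which is consistent whenever the conditional information energy is finite. It can be made exactly unbiased under any unbounded sample size that is independent of the data and has a known distribution.

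**Keywords:** information energy, nonsymmetric dependence measure, unbiased estimation, nearest neighbors, sequential analysis, statistical inference.

## 1 Introduction

In statistical machine learning, the characteristics of a population are inferred from a sample. The resulting error has a random part and a systematic part. Averaging over repeated experiments reduces the first and leaves the second unchanged. It is therefore natural to ask whether the systematic part can be eliminated, and at what cost.

We study this question for the information energy (IE) of a random vector $X\in\mathbb R^d$ with density $f$:
$$IE(X)=IE(f)=\int f^2(x)\,dx .$$
If $X$ has conditional density $f_y$ given $Y=y$, where $Y\in\mathbb R^{d'}$, the conditional energy and the unilateral dependence measure are
$$IE(X|Y)=E\int f_Y^2(x)\,dx,\qquad o(X,Y)=IE(X|Y)-IE(X).$$
The main theorem of Caţaron, Andonie and Chueh [6] states that a $k$-th nearest neighbor (kNN) estimator of $IE(X)$ is consistent, because its bias and variance tend to zero. They describe an unbiased consistent estimator as the ideal, and leave it aside as difficult. The literature offers two strategies, both of which have a bias.

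**Strategy I.** One can use nearest neighbor distances. Leonenko *et al.* [14] proved asymptotic unbiasedness and mean square consistency for bounded densities; see also [17]. Berrett and Samworth [1] obtained efficient weighted estimators under boundedness, smoothness and tail conditions. Póczos and Schneider [18] treated conditional information measures for variables with a joint density.

**Strategy II.** One can use kernels or projections. Bickel and Ritov [3], Laurent [13], and Giné and Nickl [8] obtained efficient estimators for bounded densities above a critical smoothness, which is $d/4$ in dimension $d$; lower bounds are in [3], [4]. Consistency under weak assumptions is studied in [10], and conditional functionals of smooth positive densities in [11].

**Contributions.** For independent, identically distributed observations, we improve the theorem of [6] in three ways.

1. We replace asymptotic unbiasedness by exact unbiasedness, assuming only $IE(f)<\infty$ (Theorem 3). The same estimator is efficient above smoothness $d/4$, with no boundedness or tail condition (Theorem 4). Its sample size is random, which is unavoidable, but equals $n$ with probability tending to one.
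2. For the smoothness classes of Section 2.3, we determine exactly when an unbiased estimator can have finite variance and a sample size with a given finite moment (Theorem 8).
3. We extend the kNN result, with a corrected constant, to $o(X,Y)$, assuming only $IE(X|Y)<\infty$. We obtain consistency for fixed sample sizes (Theorem 11), and zero bias for unbounded, data-independent sample sizes of known distribution (Theorem 12).

Section 2 collects the background. Section 3 treats the IE and Section 4 treats $o(X,Y)$. Section 5 gives applications and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, and $C$ for constants that may change from line to line.

### 2.1 kNN estimation of the IE and of the $o(X,Y)$ measure

Let $R_i$ be the distance from $X_i$ to the $k$-th nearest of the other sample points, and let $V_d$ be the volume of the unit ball. For $k\ge2$, the estimator of [14] is
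$$\widehat{IE}_n(X)=\frac1n\sum_{i=1}^n\frac{k-1}{(n-1)V_dR_i^d}.\tag{1}$$

Two points in [6] need correction. First, its estimator has $k/n$ in place of $(k-1)/(n-1)$, so for fixed $k$ the limit is $\frac{k}{k-1}IE(X)$. The Poisson sum in the proof of its Lemma 1 should end at $k-1$.

Second, replacing $(X,Y)$ by $(cX,cY)$ multiplies its estimator of $IE(X|Y)$ by $c^{-d-d'}$, but multiplies the target by $c^{-d}$. That estimator therefore cannot be consistent in general. We use no result of [6] below.

### 2.2 Samples of random size

Let $\mathcal G_t$ be generated by $X_1,\dots,X_t$ and an auxiliary variable $\xi$ independent of the data. A *procedure* is a pair $(N,T)$, where $N$ is an almost surely finite stopping time and $T$ is $\mathcal G_N$-measurable. It is *unbiased at $f$* if $T$ is integrable and $E_fT=IE(f)$.

Fix a smooth, compactly supported density $f_0$ equal to $1/2$ on $[0,1]^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Put
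$$\psi_{j\lambda}(x)=\psi(2^jx-\lambda),\qquad \lambda\in\{0,\dots,2^j-1\}^d .$$
The following obstruction is of a classical kind [2], [15].

**Proposition 1.** *No procedure with bounded $N$ is unbiased at all smooth, compactly supported densities.*

**Proof:** Let $N\le t$ and $f_j=f_0+\frac14\sum_\lambda\psi_{j\lambda}$ for $j\ge1$. The likelihood ratios $\prod_{i\le t}(f_j/f_0)(x_i)$ are uniformly bounded. They tend to $1$ in the weak-star sense, as one checks on product test functions. Hence $E_{f_j}T\to E_{f_0}T$. However, $IE(f_j)=IE(f_0)+\|\psi\|_2^2/16$. □

Removing a bias by randomizing a telescoping series is a known device. Rychlik [20] used a random sample size to estimate a density without bias, and McLeish [16] and Rhee and Glynn [19] developed the method for simulation.

The series must converge absolutely, and this is usually deduced from a rate of approximation. No rate is available over all of $L^2$. We use monotonicity instead, an idea which also appears in Bernoulli factories and nonnegative unbiased estimation [9], [12].

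### 2.3 Smoothness classes

For $j\ge0$, let $\Pi_j$ be the orthogonal projection of $L^2$ onto the frequencies in $[-2^j\pi,2^j\pi]^d$. It is the convolution with
$$K_j(x)=\prod_{i=1}^d\frac{\sin(2^j\pi x_i)}{\pi x_i},\qquad \|K_j\|_2^2=2^{jd}.$$
A *gauge* is a positive nonincreasing sequence $\omega=(\omega_j)_{j\ge0}$ such that
$$0<\liminf\frac{\omega_{j+1}}{\omega_j}\le\limsup\frac{\omega_{j+1}}{\omega_j}<1 .$$
Let $\mathcal F_\omega$ be the set of densities $f\in L^2$ with $\|f-\Pi_jf\|_2=O(\omega_j)$. For $\omega_j=2^{-js}$, it contains all densities in the Sobolev space $H^s$.

## 3 Bias and variance of the randomized IE approximator

Fix a gauge $\omega$ and a number $\alpha>0$. Define
$$\nu_j=2^{jd/2}\omega_j^{-2},\qquad r_j=\omega_j^2\nu_j^{\alpha/2}.$$
The decisive condition is
$$\sum_jr_j=\sum_j2^{jd\alpha/4}\,\omega_j^{2-\alpha}<\infty .\tag{2}$$
It forces $\alpha<2$. A choice that satisfies it and requires no knowledge of $f$ is
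$$\alpha=1,\qquad \omega_j=2^{-jd/4}(j+1)^{-2}.\tag{3}$$
For this choice, $\mathcal F_\omega$ contains every density that lies in some $H^s$ with $s>d/4$.

For an even kernel $K$ and $t\ge2$, put
$$U_t(K)=\frac1{t(t-1)}\sum_{1\le i\ne i'\le t}K(X_i-X_{i'}).$$

**Lemma 2.** *Let $f\in L^2$, and let $K$ be $K_j$ or $K_{j+1}-K_j$. Put $e=\|K*f\|_2^2$ and $\zeta=\|K\|_2\|f\|_2/t$. Then $\|K*f\|_\infty\le\|K\|_2\sqrt e$, and*
$$U_t(K)=e+\frac2t\sum_{i=1}^t\big[(K*f)(X_i)-e\big]+W,\qquad EW=0,\quad EW^2\le4\zeta^2 .$$
*Moreover, $Var[U_t(K)]\le4e\zeta+4\zeta^2$ and $E[U_t(K)^2]\le(e+2\zeta)^2$.*

**Proof:** See Appendix. □

Assume (2). Let $a=a(n)$ be the least $j$ with $\nu_j\ge n$, and let $\rho_n=\sum_{j\ge a-1}r_j$. Then $a\to\infty$ and $\rho_n\to0$. We consider $n\ge n_0$, where $n_0\ge2$ ensures $a\ge1$ and $\rho_n\le1$. This threshold does not depend on $f$.

Independently of the data, draw an index $J$ with
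$$P(J=j)=p_j=r_j(n/\nu_j)^\alpha,\qquad j\ge a,$$
and let $J=0$ with the remaining probability. This is possible because $\sum_{j\ge a} p_j\le\rho_n$. Put $\Delta_j=U_{\lceil\nu_j\rceil}(K_{j+1}-K_j)$.

- If $J=0$, set $N_n=n$ and $Z_n=0$.
- If $J=j\ge a$, set $N_n=\lceil\nu_j\rceil$ and $Z_n=\Delta_j/p_j$.

Our estimator uses the first $N_n\ge n$ observations:
$$\widetilde{IE}_n=U_n(K_a)+Z_n .\tag{4}$$

**Theorem 3** (*Exact Unbiasedness*)**.** *Assume (2) and $n\ge n_0$. Then $P(N_n\ne n)\le\rho_n$ and $E[N_n^\alpha]\le(1+4\rho_n)n^\alpha$. For every density $f\in L^2$, whether or not it belongs to $\mathcal F_\omega$,*
$$E\big[\widetilde{IE}_n\big]=IE(f),\qquad \lim_{n\to\infty}E\big|\widetilde{IE}_n-IE(f)\big|=0 .$$

**Proof:** The bounds on $N_n$ follow from $\sum_{j\ge a} p_j\le\rho_n$ and $\sum_{j\ge a} p_j(2\nu_j)^\alpha\le4\rho_nn^\alpha$.

Let $e_j=\|(\Pi_{j+1}-\Pi_j)f\|_2^2$. By Lemma 2 and the definition of $\nu_j$,
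$$E\Delta_j=e_j,\qquad (E\Delta_j^2)^{1/2}\le e_j+C\|f\|_2\,\omega_j^2 .\tag{5}$$
Orthogonality gives $\sum_{j\ge a}e_j=\|f-\Pi_af\|_2^2$. Therefore
$$E|Z_n|=\sum_{j\ge a}E|\Delta_j|\le\|f-\Pi_af\|_2^2+C\|f\|_2\sum_{j\ge a}\omega_j^2,$$
which is finite and tends to zero. Fubini's theorem now gives
$$E\big[\widetilde{IE}_n\big]=\|\Pi_af\|_2^2+\sum_{j\ge a}e_j=\|f\|_2^2 .$$

Since $\nu_{a-1}<n$ and $\alpha<2$,
$$\frac{\|K_a\|_2}{n}=\frac{2^{d/2}\,r_{a-1}\,\nu_{a-1}^{1-\alpha/2}}{n}\le2^{d/2}\rho_n\,n^{-\alpha/2}.\tag{6}$$
Thus $Var[U_n(K_a)]\to0$ by Lemma 2. Finally,
$$E\big|\widetilde{IE}_n-IE(f)\big|\le Var[U_n(K_a)]^{1/2}+2E|Z_n|\to0 .\qquad\square$$

**Theorem 4** (*Vanishing Variance and Efficiency*)**.** *Assume (2) and let $f\in\mathcal F_\omega$. Then $Var[\widetilde{IE}_n]$ is finite and tends to zero. If moreover $\alpha\ge1$, then $f\in L^3$, $EN_n/n\to1$, and*
$$n\,Var\big[\widetilde{IE}_n\big]\to\sigma_f^2=4\Big(\int f^3-IE(f)^2\Big),\qquad \sqrt n\big(\widetilde{IE}_n-IE(f)\big)\Rightarrow\mathcal N(0,\sigma_f^2).$$

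The constant $\sigma_f^2$ is the usual efficiency bound for this functional [3], [13].

**Proof:** For $f\in\mathcal F_\omega$ we have $e_j=O(\omega_j^2)$. By (5),
$$EZ_n^2=\sum_{j\ge a}\frac{E\Delta_j^2}{p_j}\le C\sum_{j\ge a}\frac{\omega_j^4\nu_j^\alpha}{r_jn^\alpha}\le C\rho_nn^{-\alpha},\tag{7}$$
where $C$ depends on $f$. Together with $Var[U_n(K_a)]\to0$, this proves the first claim.

Let $\alpha\ge1$. Theorem 3 and Jensen's inequality give $EN_n/n\to1$. By Lemma 2, (6) and (7),
$$\widetilde{IE}_n-IE(f)=\frac2n\sum_{i=1}^n\big[\Pi_af(X_i)-E\,\Pi_af(X)\big]+W_n,\qquad EW_n^2=o(1/n).$$

Since $\nu_j\to\infty$, condition (2) also holds with $\alpha=1$, that is, $\sum_j2^{jd/4}\omega_j<\infty$. The inequality $\|g\|_4^2\le\|g\|_\infty\|g\|_2$ and Lemma 2 give
$$\|(\Pi_{j+1}-\Pi_j)f\|_4\le C2^{jd/4}\omega_j .$$
Hence $f\in L^2\cap L^4$ and $\Pi_af\to f$ in $L^4$. It follows that
$$E\big[(f-\Pi_af)(X)^2\big]\le\|f-\Pi_af\|_4^2\,\|f\|_2\to0 .$$
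We may therefore replace $\Pi_af$ by $f$ in the expansion. The variance limit follows, and the central limit theorem gives the rest. □

We now show that (2) cannot be weakened. We use random signs as in [3], [4], but at all scales at once, and we switch each scale on or off at random.

Let $\delta_j=c\,\omega_j$, with $c>0$ chosen so that $\sum_j\delta_j\le1/4$. Consider
$$f=f_0+\sum_{j\ge0}\eta_j\delta_jh_j,\qquad h_j=\sum_\lambda\sigma_{j\lambda}\psi_{j\lambda},\qquad \eta_j\in\{0,1\},\quad \sigma_{j\lambda}\in\{-1,1\}.\tag{8}$$

**Lemma 5.** *Every function (8) is a bounded, compactly supported density in $\mathcal F_\omega$. Suppose that a procedure has $E_f[T^2+N^\alpha]<\infty$ at each of them. Then, for some $j_0$, the parameters with $j<j_0$ can be fixed so that this expectation is bounded uniformly in the remaining parameters.*

**Proof:** See Appendix. □

Fix the parameters with $j<j_0$ in this way, and make the others independent and uniform. Write $\mathbb E$ for expectation over the parameters, the data and $\xi$. Put $\|V\|=(\mathbb EV^2)^{1/2}$ and $\varepsilon_j=2\eta_j-1$.

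**Lemma 6.** *There is a constant $C$ such that, for all $j\ge j_0$ and all bounded stopping times $\tau$,*
$$\big\|\mathbb E[\varepsilon_j\mid\mathcal G_\tau]\big\|\le C\|\tau\|/\nu_j .$$

**Proof:** See Appendix. □

**Theorem 7** (*Necessity*)**.** *Let $\omega$ be a gauge and $\alpha>0$. Suppose that a procedure $(N,T)$ is unbiased and satisfies $E_f[T^2+N^\alpha]<\infty$ at every bounded, compactly supported $f\in\mathcal F_\omega$. Then (2) holds.*

**Proof:** We may assume $N\ge1$. By Lemma 5, $\mathbb E[T^2+N^\alpha]<\infty$.

For $j\ge j_0$, write $f=g+\eta_j\delta_jh_j$. Here $g$, $\eta_j$ and $h_j$ are independent, $h_j$ is centered, and $\|h_j\|_2=\|\psi\|_2$. Unbiasedness gives
$$\mathbb E[T\varepsilon_j]=\mathbb E\big[\|f\|_2^2\,\varepsilon_j\big]=\tfrac12\delta_j^2\|\psi\|_2^2 .\tag{9}$$

Let $\mathcal H_l=\mathcal G_{N\wedge2^l}$ for $l\ge0$, and let $\mathcal H_{-1}$ be trivial. Since $N$ is finite, $\mathbb E[T\mid\mathcal H_l]\to T$ in mean square.

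If $\alpha\ge2$, then (9) and Lemma 6 yield $\omega_j^2\le C\|T\|\,\|N\|/\nu_j$. This says that $2^{jd/2}$ is bounded, which is false. Hence $\alpha<2$.

Put $D_lV=\mathbb E[V\mid\mathcal H_l]-\mathbb E[V\mid\mathcal H_{l-1}]$ and $\beta_l=\|N\wedge2^l\|$. Lemma 6 gives $\|D_l\varepsilon_j\|\le C\beta_l/\nu_j$. Nothing is observed after time $N$, so also
$$|D_l\varepsilon_j|\le2\cdot\mathbf 1\{N>2^{l-1}\}\le4\cdot2^{-l}(N\wedge2^l).$$
By (9) and the orthogonality of martingale differences,
$$\omega_j^2\le C\sum_{l\ge0}\|D_lT\|\,\beta_l\min(\nu_j^{-1},2^{-l}).\tag{10}$$

Since $\nu_{j+1}\ge\sqrt2\,\nu_j$ and $0<\alpha<2$, summation of geometric series gives
$$\sum_j\nu_j^{\alpha/2}\min(\nu_j^{-1},2^{-l})\le C2^{l(\alpha/2-1)},\qquad \sum_{l\ge0}2^{l(\alpha-2)}(N\wedge2^l)^2\le CN^\alpha .$$
Multiply (10) by $\nu_j^{\alpha/2}$, sum over $j$, and apply the Cauchy–Schwarz inequality with $\sum_l\|D_lT\|^2\le\|T\|^2$:
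$$\sum_{j\ge j_0}r_j\le C\sum_{l\ge0}\|D_lT\|\,\beta_l\,2^{l(\alpha/2-1)}\le C\|T\|\,(\mathbb EN^\alpha)^{1/2}<\infty .\qquad\square$$

Together, these statements give our main theorem.

**Theorem 8** (*Unbiased Consistent Estimation*)**.** *For every gauge $\omega$ and every $\alpha>0$, the following are equivalent.*

*(i) $\sum_j2^{jd\alpha/4}\omega_j^{2-\alpha}<\infty$.*

*(ii) Some procedure is unbiased, with finite variance and $E_fN^\alpha<\infty$, at every $f\in\mathcal F_\omega$.*

*(iii) There is a sequence of procedures, with sample sizes independent of the data and $EN_n^\alpha\sim n^\alpha$, which are unbiased and $L^1$-consistent at every square-integrable density, and whose variances are finite and tend to zero at every $f\in\mathcal F_\omega$.*

**Proof:** Theorems 3 and 4 show that (i) implies (iii). Clearly (iii) implies (ii), and Theorem 7 shows that (ii) implies (i). □

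## 4 The kNN $o(X,Y)$ estimator

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. We assume that the conditional densities $f_y$ exist. The distribution of $Y$ is arbitrary, so it may be discrete, continuous or singular.

Attach independent uniform marks $\xi_i\in[0,1]$ to the observations. For each $i$, rank the indices $j\ne i$ by $|Y_j-Y_i|$, breaking ties by $|\xi_j-\xi_i|$. Let $A_i$ contain the first $m$ of them. Now let $R_i$ be the distance from $X_i$ to the $k$-th nearest point of $\{X_j:j\in A_i\}$, and define
$$T_i=\frac{k-1}{mV_dR_i^d},\qquad \widehat{IE}_n(X|Y)=\frac1n\sum_{i=1}^nT_i,\qquad \hat o_n=\widehat{IE}_n(X|Y)-\widehat{IE}_n(X).$$

Throughout this section, $k\ge2$ is fixed, $k\le m=m_n\le n-1$, and $m\to\infty$. We also require $m/n\to0$, unless $Y$ is constant. For constant $Y$ and $m=n-1$ we recover (1). For $n\le k$ we set the estimators equal to zero.

**Lemma 9.** *If $1\le p<k$ and $E[f_Y(X)^p]<\infty$, then the variables $T_1^p$, $n>k$, are uniformly integrable.*

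**Proof:** See Appendix. □

**Lemma 10.** *If $IE(X|Y)<\infty$, then $(T_1,T_2)$ converges in distribution to two independent copies of $T^*=(k-1)f_Y(X)/G$, where $G$ is a Gamma$(k,1)$ variable independent of $(X,Y)$.*

**Proof:** See Appendix. □

**Theorem 11** (*Consistency*)**.** *If $1\le p<k$ and $E[f_Y(X)^p]<\infty$, then $\widehat{IE}_n(X|Y)\to IE(X|Y)$ and $\hat o_n\to o(X,Y)$ in $L^p$.*

*In particular, both estimators are asymptotically unbiased and consistent whenever $IE(X|Y)<\infty$. Their variances tend to zero if $k\ge3$ and $E[f_Y(X)^2]<\infty$.*

**Proof:** Since $E[1/G]=1/(k-1)$, we have $ET^*=Ef_Y(X)=IE(X|Y)$. Fix $b>0$. By exchangeability and Lemma 10, the mean of $n^{-1}\sum_i(T_i\wedge b)$ tends to $E[T^*\wedge b]$ and its variance tends to zero. Being bounded, it converges in $L^p$.

The truncation error has $L^p$ norm at most $(E[(T_1-b)_+^p])^{1/p}$. By Lemma 9, this tends to zero as $b\to\infty$, uniformly in $n$. This proves the first convergence.

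Jensen's inequality gives $\int f^{p+1}\le E\int f_Y^{p+1}<\infty$. The case of constant $Y$ therefore applies to $\widehat{IE}_n(X)$, and the claim for $\hat o_n$ follows. □

The remaining bias can be removed even when we do not control the distribution of the sample size.

**Theorem 12** (*Exact Unbiasedness of the Corrected kNN Estimator*)**.** *Let the sample sizes $N_n$ be independent of the data and the marks, each with a known distribution of unbounded support, and let $N_n\to\infty$ in probability. Let $\theta$ be $IE(X)$, $IE(X|Y)$ or $o(X,Y)$, and let $\hat\theta_l$ be its kNN estimator from $l$ observations.*

*There are statistics $\theta_n^*$ of the first $N_n$ observations such that, for every distribution for which the energies involved are finite,*
$$E\theta_n^*=\theta,\qquad E|\theta_n^*-\theta|\to0,\qquad P\big(\theta_n^*\ne\hat\theta_{N_n}\big)\le2^{-n}.$$

**Proof:** It suffices to treat $\theta=IE(X|Y)$, with $2^{-n-1}$ in the last bound. The other cases follow by taking $Y$ constant and by subtraction.

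Let $\mu$ be the distribution of $Y$. Enumerate as $g_1,g_2,\dots$ the finite rational combinations of indicators of half-open dyadic cubes in $\mathbb R^{d+d'}$. This sequence is dense in $L^2(dx\otimes\mu)$ for every $\mu$. The function
$$\varphi_i(x,y)=2g_i(x,y)-\int g_i^2(u,y)\,du$$
is bounded in absolute value by a known constant $b_i$, and
$$E\varphi_i(X,Y)=\theta-\iint\big(g_i(x,y)-f_y(x)\big)^2dx\,\mu(dy).$$
Hence $\theta_j=\max_{i\le j}E\varphi_i(X,Y)$ increases to $\theta$.

Choose strictly increasing positive integers $t_j\ge4^j(b_1+\dots+b_j)^2$, and put
$$S_j=\max_{i\le j}\frac1{t_j}\sum_{l\le t_j}\varphi_i(X_l,Y_l).$$
Then $E|S_j-\theta_j|\le\sum_{i\le j}b_i/\sqrt{t_j}\le2^{-j}$. Monotonicity of $\theta_j$ gives, for every $h\ge1$,
$$\sum_{j>h}E|S_j-S_{j-1}|\le\theta-\theta_h+3\cdot2^{-h}.\tag{11}$$

Let $q_j=P(N_n\ge t_j)>0$, and choose $h\ge n$ with $q_h\le2^{-n-1}$. Put $N'=N_n\wedge t_h$ and $\bar\theta=\sum_{l\le t_h}P(N'=l)\,\hat\theta_l$. Define
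$$\theta_n^*=\hat\theta_{N'}+\frac{\mathbf 1\{N_n\ge t_h\}}{q_h}(S_h-\bar\theta)+\sum_{j>h}\frac{\mathbf 1\{N_n\ge t_j\}}{q_j}(S_j-S_{j-1}).$$
This uses only the first $N_n$ observations, and it equals $\hat\theta_{N_n}$ when $N_n<t_h$.

By independence and (11), we may take expectations term by term. Since $E\bar\theta=E\hat\theta_{N'}$, we obtain $E\theta_n^*=\lim_jES_j=\theta$. The same bounds give
$$E|\theta_n^*-\theta|\le2E|\hat\theta_{N'}-\theta|+2(\theta-\theta_h)+4\cdot2^{-h}.$$
By Lemma 9 and Theorem 11, the sequence $E|\hat\theta_l-\theta|$ is bounded and tends to zero. Since $h\to\infty$ and $N'\to\infty$ in probability, the right side tends to zero. □

The correction in this theorem is rare but can be very large, and we do not claim that $\theta_n^*$ has finite variance.

## 5 Applications

### 5.1 A specified joint probability distribution

Consider the density $\frac65(x+y^2)$ on $[0,1]^2$, used as a test case in [6]. The marginal density $f(x)=\frac65(x+\frac13)$ on $[0,1]$ has $\int f^2=1.12$ and $\int f^3=1.36$.

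It has bounded variation, so its Fourier transform is $O(1/|u|)$ and $\|f-\Pi_jf\|_2=O(2^{-j/2})$. With the choice (3), the estimator (4) has mean exactly $1.12$ and variance $(0.4224+o(1))/n$. The conditional densities are bounded by $2$, so Theorems 11 and 12 apply to $o(X,Y)$.

### 5.2 Sobolev densities

Let $s>0$ and $\alpha>0$. A procedure which is unbiased, with finite variance and $EN^\alpha<\infty$, at every density in $H^s$ exists if and only if
$$\alpha<\frac{8s}{4s+d}.$$
For sufficiency, apply Theorem 8 with $\omega_j=2^{-js}$. For necessity, it is enough to treat equality. Take $\omega_j=2^{-js}(j+1)^{-1/(2-\alpha)}$. Then $\sum_j4^{js}\omega_j^2<\infty$, so $\mathcal F_\omega\subset H^s$, while $r_j=1/(j+1)$ is not summable.

Thus zero bias, finite variance and finite expected sample size are compatible exactly when $s>d/4$. They are incompatible at $s=d/4$, although for $d=1$ and bounded densities a biased estimator still attains the rate $n^{-1/2}$ there [8]. For no $s$ can both the unbiased estimator and its sample size have finite variance throughout $H^s$.

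### 5.3 Sensor data

Suppose that pairs of readings arrive according to a Poisson process of known rate. Suppose also that the pairs are independent and identically distributed, and independent of the arrival times. The number collected in a fixed window is then unbounded and has a known distribution.

If both conditional energies are finite, Theorem 12 gives exactly unbiased estimates of $o(X,Y)$ and $o(Y,X)$ from one window. By the strong law of large numbers, their averages over disjoint windows of equal length converge almost surely to the true values, however short the windows are.

## 6 Conclusion

From independent observations, the information energy and the unilateral dependence measure can be estimated consistently and with no bias, assuming only that the energies are finite. This requires a random, unbounded sample size. For the IE, condition (2) describes exactly when finite variance can be added on the classes $\mathcal F_\omega$, and above smoothness $d/4$ zero bias costs nothing to first order. We have not determined the corresponding variance threshold for $o(X,Y)$, and our results do not cover serially dependent data.

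## Appendix

### Proof of Lemma 2

Convolution with $K$ is an orthogonal projection. Hence $EK(X_1-X_2)=e$, and $g=K*f$ satisfies $g=K*g$. The Cauchy–Schwarz inequality gives $\|g\|_\infty\le\|K\|_2\sqrt e$.

The stated expansion is the Hoeffding decomposition, whose two random terms are orthogonal. The density of $X_1-X_2$ is bounded by $\|f\|_2^2$, so
$$EW^2\le\frac2{t(t-1)}E\big[K(X_1-X_2)^2\big]\le4\zeta^2 .$$
The linear term has variance at most
$$\frac4t\int g^2f\le\frac4t\|g\|_\infty\|g\|_2\|f\|_2\le4e\zeta .$$
Adding these bounds gives the variance bound, and adding $e^2$ gives the second moment bound.

### Proof of Lemma 5

The series (8) converges uniformly, and its terms have integral zero. Also $1/4\le f\le3/4$ on the unit cube and $f=f_0$ outside it. Thus $f$ is a bounded, compactly supported density.

By the definition of a gauge, there are $0<c_1\le c_2<1$ such that
$$C^{-1}c_1^{\,i-j}\le\omega_i/\omega_j\le Cc_2^{\,i-j},\qquad i\ge j .$$
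Choose an integer $b$ with $2^{-b}<c_1$. The derivatives of $h_j$ of order $b$ have $L^2$ norm $O(2^{jb})$. By Plancherel's theorem, $\|h_j-\Pi_ih_j\|_2\le C\min(1,2^{b(j-i)})$. Therefore
$$\|f-\Pi_if\|_2\le C\Big(2^{-bi}+\sum_{j\le i}\omega_j2^{b(j-i)}+\sum_{j>i}\omega_j\Big)\le C\omega_i .$$

The parameters form a compact metrizable product space, and the map from the parameters to $f\in L^1$ is continuous. The function
$$E_f[T^2+N^\alpha]=\sup_{t\in\mathbb N}E_f\big[\big((T^2+N^\alpha)\wedge t\big)\mathbf 1\{N\le t\}\big]$$
is therefore a supremum of continuous functions of the parameters. Its sublevel sets at integer heights are closed and cover the space. By Baire's theorem, one of them has nonempty interior. It then contains a cylinder obtained by fixing all parameters with $j<j_0$, for some $j_0$.

### Proof of Lemma 6

By Jensen's inequality, it suffices to prove the squared bound conditionally on $\xi$ and on the parameters of all scales other than $j$. We drop the index $j$ from the parameters, so that
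$$f=g+\eta\delta\sum_\lambda\sigma_\lambda\psi_\lambda,$$
where $g$ is fixed and $g\ge1/4+\delta$ on the unit cube. Write $E$ for this conditional expectation, and $E_1$ when we also condition on $\eta=1$. Put
$$w_t=P(\eta=1\mid\mathcal G_t),\qquad u_t=\big(E_1[\sigma_\lambda\mid\mathcal G_t]\big)_\lambda .$$

The supports of the $\psi_\lambda$ are disjoint, so the likelihood factorizes and
$$u_{t,\lambda}=\tanh\sum_{i\le t}\operatorname{artanh}\frac{\delta\psi_\lambda(X_i)}{g(X_i)} .$$
Each ratio is at most $\min(4\delta,1/2)$ in absolute value, and each observation changes at most one coordinate. Thus, given $\eta=1$, the sequence $u_t$ is a Euclidean martingale with $u_0=0$ and $|u_{t+1}-u_t|\le8\delta$.

For a martingale in a Hilbert space starting at zero, Burkholder's inequality [5] and Doob's inequality bound the fourth moment of its maximal norm by an absolute constant times the second moment of its quadratic variation. Hence $E_1\max_{t\le\tau}|u_t|^4\le C\delta^4E_1\tau^2$. By the Cauchy–Schwarz inequality,
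$$E_1\sum_{t<\tau}|u_t|^2\le C\delta^2E_1\tau^2\le2C\delta^2E\tau^2 .\tag{12}$$

Let $v_t=\sum_\lambda u_{t,\lambda}\psi_\lambda$, so that $\|v_t\|_2^2\le2^{-jd}|u_t|^2$. Given $\mathcal G_t$, the next observation has density $g+w_t\delta v_t$, which is at least $1/4$ on the cube. Bayes' formula gives
$$w_{t+1}-w_t=\frac{w_t(1-w_t)\,\delta\, v_t(X_{t+1})}{(g+w_t\delta v_t)(X_{t+1})},$$
and therefore
$$E\big[(w_{t+1}-w_t)^2\mid\mathcal G_t\big]\le4\delta^22^{-jd}\,w_t|u_t|^2 .$$

For nonnegative $\mathcal G_t$-measurable $F$ we have $E[w_tF]=\frac12E_1F$. Summing the increments of the martingale $w_t$ and using (12), we obtain
$$E(2w_\tau-1)^2\le8\delta^22^{-jd}\,E_1\sum_{t<\tau}|u_t|^2\le C\delta^42^{-jd}E\tau^2 .$$
Since $E[\varepsilon_j\mid\mathcal G_\tau]=2w_\tau-1$ and $\delta^42^{-jd}=c^4\nu_j^{-2}$, the lemma follows.

### Proof of Lemma 9

We combine Stone's cone argument [22] with the maximal function, which is used for the Shannon entropy in [7].

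Fix $j$. Cover $\mathbb R^{d'}\setminus\{Y_j\}$ by finitely many cones with apex $Y_j$, in each of which any two rays make an angle less than $\pi/3$. Among the indices $i$ with $j\in A_i$ and $Y_i$ in a given cone, take one with $Y_i$ farthest from $Y_j$. All the other such points are strictly closer to it than $Y_j$ is, so there are at most $m$ such indices. For indices with $Y_i=Y_j$, the same argument applies to the marks on each side of $\xi_j$.

Thus $j$ lies in at most $\gamma m$ sets $A_i$, where $\gamma$ depends only on $d'$. By exchangeability, for every measurable $\phi\ge0$,
$$E\Big[\frac1m\sum_{j\in A_1}\phi(Y_j)\Big]\le\gamma E\phi(Y).\tag{13}$$

Put $\Lambda_i=m^{-1}\sum_{j\in A_i}|f_{Y_j}-f_{Y_i}|$. The hypothesis says that $E\|f_Y\|_{p+1}^{p+1}<\infty$. By (13), $E\|\Lambda_1\|_{p+1}^{p+1}$ is finite. We claim that it tends to zero, which is trivial for constant $Y$.

Otherwise $m/n\to0$, so $\max_{j\in A_1}|Y_j-Y_1|\to0$ in probability. This proves the claim when $f_y(x)$ is replaced by a continuous, compactly supported function of $(x,y)$. Such functions are dense in $L^{p+1}(dx\otimes\mu)$, and (13) controls the approximation error uniformly in $n$. The claim follows.

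Let $Mg(x)$ be the supremum of the averages of $|g|$ over balls centered at $x$. The Hardy–Littlewood theorem [21] gives $\|Mg\|_{p+1}\le C\|g\|_{p+1}$. Given all $(Y_j,\xi_j)$, the point $X_1$ has density $f_{Y_1}$. Hölder's inequality therefore gives $E[Mf_{Y_1}(X_1)^p]<\infty$ and
$$E\big[M\Lambda_1(X_1)^p\big]\le C\big(E\|f_Y\|_{p+1}^{p+1}\big)^{\frac1{p+1}}\big(E\|\Lambda_1\|_{p+1}^{p+1}\big)^{\frac p{p+1}}\to0 .\tag{14}$$
Hence the $p$-th powers of $H_n=Mf_{Y_1}(X_1)+M\Lambda_1(X_1)$ are uniformly integrable.

Now condition also on $X_1$. The number of $j\in A_1$ with $X_j$ in the ball of volume $v$ about $X_1$ is a sum of independent indicators, with total mean at most $mvH_n$. It reaches $k$ with probability at most $(mvH_n)^k/k!$.

Taking $v=(k-1)/(mt)$ bounds the conditional probability of $T_1\ge t$ by $(3H_n/t)^k$. Thus $T_1$ is stochastically dominated by $3H_nU^{-1/k}$, where $U$ is uniform on $[0,1]$ and independent of $H_n$. Since $p<k$, we have $EU^{-p/k}<\infty$, and the lemma follows.

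### Proof of Lemma 10

Fix $u_1,u_2>0$. For $i=1,2$, let $B_i$ be the closed ball of volume $u_i/m$ about $X_i$. Put $p_{ij}=\int_{B_i}f_{Y_j}$ for $j\in A_i$, and $p_{ij}=0$ otherwise. By (14) with $p=1$,
$$\sum_{j\in A_i}\Big|p_{ij}-\int_{B_i}f_{Y_i}\Big|\le u_i\,M\Lambda_i(X_i)\to0$$
in probability. Lebesgue's differentiation theorem gives $m\int_{B_i}f_{Y_i}\to u_if_{Y_i}(X_i)$ almost surely. Hence, in probability,
$$\max_jp_{ij}\to0,\qquad \sum_{j\ge3}p_{ij}\to u_if_{Y_i}(X_i).$$

With probability tending to one, $B_1$ and $B_2$ are disjoint. On this event, condition on $X_1$, $X_2$ and all $(Y_j,\xi_j)$. The counts $\#\{j\in A_i:X_j\in B_i\}$, $i=1,2$, have joint generating function
$$\prod_{j\ge3}\big[1+p_{1j}(z_1-1)+p_{2j}(z_2-1)\big].$$
This converges in probability to the generating function of two independent Poisson variables with means $u_if_{Y_i}(X_i)$.

The $i$-th count is at least $k$ exactly when $mV_dR_i^d\le u_i$. A Poisson variable with mean $u$ is at least $k$ with probability $P(G\le u)$. By bounded convergence and the independence of $(X_1,Y_1)$ and $(X_2,Y_2)$,
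$$P\big(mV_dR_1^d\le u_1,\ mV_dR_2^d\le u_2\big)\to\prod_{i=1}^2P\big(G\le u_if_Y(X)\big).$$
Since $0<f_Y(X)<\infty$ almost surely, the continuous mapping theorem completes the proof.
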